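# How much sky is needed for lossless, uncorrelated CMB band powers with non-negative windows?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal quadratic estimates of the cosmic microwave background (CMB) power spectrum are often decorrelated, and the resulting window functions have been observed to stay non-negative. We ask when any method at all can give band powers that are lossless, are uncorrelated and have non-negative windows, all at a fiducial Gaussian model. For masked maps with uniform white noise and a total spectrum of bounded logarithmic slope, we prove the following.

(1) If more than half of the sky is observed, such band powers exist for any finite set of sufficiently high multipoles. For a white spectrum, half of the sky suffices at all multipoles.

(2) With $n$ multipoles, as many as $\lfloor n^2/4\rfloor$ bands can be needed, even for sky fractions arbitrarily close to one.

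(3) One half is the sharp threshold. On every circular cap smaller than a hemisphere, no such band powers exist for $2\le\ell\le L$ once $L$ is large, even if nonlinear estimators are allowed.

(4) For some masks and large $L$, uncorrelated band powers with non-negative windows can keep only an arbitrarily small fraction of the average information per multipole.

## I. INTRODUCTION

A plot of the angular power spectrum $C_\ell$ is easiest to read if its points have three properties:

1. Together they keep all the information about the spectrum.
2. Their errors are uncorrelated.
3. Their window functions are non-negative, so that each point is an average of the true spectrum.

We will call such band powers *ideal*.

Tegmark's quadratic estimators [1] have the first and third properties. Factoring the Fisher matrix as $\mathbf F=\mathbf W^t\mathbf W$ supplies the second, but replaces the windows by the rows of $\mathbf W$. Hamilton [2] found a factorization that gave positive windows for a galaxy survey, and left its generality open. For COBE, both the Cholesky factor and $\mathbf F^{1/2}$ were found numerically to give non-negative windows [1,3], although it was noted in [3] that nothing guarantees this. The square root has been in use ever since [4,5].

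It does not seem to have been asked for which surveys the three properties are compatible in the first place. General matrix theory does not decide this. The Fisher matrix is a Gram matrix of positive semidefinite matrices. Such a matrix has a non-negative factorization if its size is at most four, but need not have one if it is larger (see [6] and references therein). The answer must therefore come from the geometry of the survey.

For masked maps with uniform white noise and spectra of bounded logarithmic slope, we will establish four results:

1. *Half of the sky is enough.* We construct ideal band powers at high multipoles for every sky fraction $f>1/2$, and at all multipoles for $f\ge1/2$ if the spectrum is white.
2. *One band per multipole need not be enough.* For white spectra and every $f\in[1/2,1)$, there are masks for which no square $\mathbf W$ works.
3. *No smaller fraction is always enough.* Every cap with $f<1/2$ defeats every method, once enough multipoles are estimated.
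4. *The loss can be almost total.* In the same limit, a fraction $f$ of the information per multipole can always be kept, but no fraction independent of the mask can.

Section II reduces the question to a property of $\mathbf F$. Section III proves the first two results, Section IV the third and Section V the fourth. Section VI discusses their scope. The Appendix supplies the high-multipole limit that we need.

## II. HOW TO TELL WHETHER IDEAL BAND POWERS EXIST

### A. The setting

The map $\mathbf x$ is Gaussian with zero mean and invertible covariance $\mathbf C=\mathbf N+\sum_\ell C_\ell\mathbf P^\ell$. Each $\mathbf P^\ell$ is positive semidefinite, with rank at most $d_\ell=2\ell+1$. The beam is absorbed into $C_\ell$.

The unknowns are the $C_\ell$ with $\ell$ in a finite set $J$ of $n$ multipoles, and we collect them in a vector $\mathbf c$. The other multipoles are held fixed. As in [1], we choose a fiducial model and define

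$$
y_\ell=\tfrac12\,\mathbf x^t\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}\mathbf x,\qquad
F_{\ell\ell'}=\tfrac12\operatorname{tr}\big[\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}\mathbf P^{\ell'}\big].\tag{1}
$$

Then $\langle\mathbf y\rangle=\mathbf F\mathbf c+\text{const}$. At the fiducial model, $\mathbf y-\langle\mathbf y\rangle$ is the gradient of the log-likelihood and has covariance $\mathbf F$.

Most of our results concern a *uniform survey*. By this we mean a region $\Omega$ of positive area, whose boundary has zero area, observed without pixelization and with uniform white noise. Let $\chi$ be its indicator function and $f$ its sky fraction. Let $\Pi_\ell$ be the projection onto multipole $\ell$, and $S_\ell$ the fiducial signal-plus-noise power. Then, as operators on $L^2(\Omega)$,

$$
\mathbf P^\ell=\chi\Pi_\ell\chi,\qquad \mathbf C=\chi S\chi,\qquad S=\sum_\ell S_\ell\Pi_\ell .
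$$

We assume $0<\inf S_\ell\le\sup S_\ell<\infty$. Changing $\mathbf c$ perturbs $\mathbf C$ by an operator of finite rank, so the likelihood ratio involves only finitely many Gaussian variables and equation (1) still applies.

We say that the spectrum has *bounded tilt* if

$$
\big|\ln(S_{\ell+1}/S_\ell)\big|\le\frac{\kappa}{\ell+1}\quad\text{for all }\ell,\tag{2}
$$

and that it is *white* if $S_\ell$ is constant. In all limits below, $\Omega$ and $\kappa$ are fixed, but the spectrum may otherwise vary.

### B. The notion of ideal band powers

By *uncorrelated band powers* we mean any finite set of statistics $T_a$ whose covariance matrix at the fiducial model is the identity. They may be nonlinear, and they may use random numbers that are independent of the map. The likelihood ratio is differentiable in mean square, so their windows are

$$
W_{a\ell}\equiv\frac{\partial\langle T_a\rangle}{\partial C_\ell}=\operatorname{Cov}(T_a,y_\ell),\qquad \ell\in J .
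$$

A chi-squared fit to the $T_a$ has the information matrix $\mathbf W^t\mathbf W$. This is what we mean by the information that they keep.

- *Uncorrelated band powers are lossless if $\mathbf W^t\mathbf W=\mathbf F$, and ideal if in addition $W_{a\ell}\ge0$ for all $a$ and all $\ell\in J$.*

When $\mathbf F$ is invertible, losslessness says that the fitted spectrum has covariance $\mathbf F^{-1}$, which is the test used in [1].

### C. A simple test

We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite.

**Lemma 1.** *A matrix $\mathbf W$, square or not, is the window matrix of some uncorrelated band powers if and only if $\mathbf W^t\mathbf W\preceq\mathbf F$.*

*Proof.* The condition is necessary because $\mathbf F-\mathbf W^t\mathbf W$ is the covariance matrix of $\mathbf y-\mathbf W^t\mathbf T$.

Conversely, let $\mathbf F^+$ be the pseudo-inverse. The condition implies $\mathbf W\mathbf F^+\mathbf F=\mathbf W$ and $\mathbf W\mathbf F^+\mathbf W^t\preceq\mathbf I$. With $\boldsymbol\zeta$ an independent standard normal vector, put

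$$
\mathbf T=\mathbf W\mathbf F^+\mathbf y+(\mathbf I-\mathbf W\mathbf F^+\mathbf W^t)^{1/2}\boldsymbol\zeta .\tag{3}
$$

This has covariance $\mathbf I$ and mean $\mathbf W\mathbf c+\text{const}$. ∎

Equation (3) is a statistical form of Naimark's dilation theorem. If $\mathbf W^t\mathbf W=\mathbf F$, the added noise costs nothing, since it cancels identically in $\mathbf W^t\mathbf T=\mathbf y$.

Ideal band powers therefore exist exactly when $\mathbf F$ is a sum of matrices $\mathbf w\mathbf w^t$ with $\mathbf w\ge0$. Such a matrix is called *completely positive*.

## III. HALF OF THE SKY IS ENOUGH

### A. Ideal band powers can be written down...

For any map, choose numbers $S_\ell>0$ with $\sum_{\ell\in J}S_\ell\mathbf P^\ell\preceq\mathbf C$. For a uniform survey we always use the $S_\ell$ above. Define the *effective sky fraction*

$$
f_\ell=S_\ell\operatorname{tr}[\mathbf C^{-1}\mathbf P^\ell]/d_\ell .
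$$

**Theorem 1.** *For any pixelization and any noise covariance, ideal band powers exist if $f_\ell\ge1/2$ for all $\ell\in J$. At most $n(n+1)/2$ are needed, each sensitive to at most two of the multipoles in $J$. For a uniform survey, the condition holds*

*(a) for every $J$, if the spectrum is white and $f\ge1/2$;*

*(b) for every $J\subset[\ell_0,\infty)$, if the tilt is bounded and $f>1/2$, where $\ell_0$ depends only on $\Omega$ and $\kappa$.*

*Proof.* Put $\mathbf A_\ell=S_\ell\mathbf C^{-1/2}\mathbf P^\ell\mathbf C^{-1/2}$ and

$$
H_{\ell\ell'}=\operatorname{tr}[\mathbf A_\ell\mathbf A_{\ell'}]=2S_\ell S_{\ell'}F_{\ell\ell'}\ge0 .
$$

Each $\mathbf A_\ell$ is positive semidefinite, with trace $d_\ell f_\ell$ and rank at most $d_\ell$. Moreover $\sum_{\ell\in J}\mathbf A_\ell\preceq\mathbf I$. Hence

$$
\sum_{\ell'\in J}H_{\ell\ell'}\le d_\ell f_\ell,\qquad H_{\ell\ell}\ge d_\ell f_\ell^2,\tag{4}
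$$

where the second inequality is Cauchy–Schwarz for the eigenvalues of $\mathbf A_\ell$. It follows that

$$
r_\ell\equiv H_{\ell\ell}-\sum_{\ell'\ne\ell}H_{\ell\ell'}\ \ge\ d_\ell f_\ell(2f_\ell-1)\ \ge\ 0 .
$$

Thus $\mathbf H$ is diagonally dominant, and we can use Kaykobad's decomposition [7]. With $\mathbf e_\ell$ the coordinate vectors,

$$
\mathbf H=\sum_\ell r_\ell\,\mathbf e_\ell\mathbf e_\ell^t+\sum_{\ell<\ell'}H_{\ell\ell'}(\mathbf e_\ell+\mathbf e_{\ell'})(\mathbf e_\ell+\mathbf e_{\ell'})^t .\tag{5}
$$

The windows $\sqrt{r_\ell/2}\,\mathbf e_\ell/S_\ell$ and $\sqrt{H_{\ell\ell'}/2}\,(\mathbf e_\ell/S_\ell+\mathbf e_{\ell'}/S_{\ell'})$ therefore satisfy $\mathbf W^t\mathbf W=\mathbf F$, and equation (3) gives the estimators.

For a white spectrum, $f_\ell=\operatorname{tr}[\chi\Pi_\ell]/d_\ell=f$ by the addition theorem. This proves (a). For bounded tilt, $f_\ell\to f$ by Lemma 2 of the Appendix. This proves (b). ∎

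For a uniform survey, the condition can be checked without inverting $\mathbf C$. Let $\tilde S_\ell=\operatorname{tr}[\mathbf C\mathbf P^\ell]/d_\ell$ be the expected pseudo-spectrum. Cauchy–Schwarz gives $f_\ell\ge f^2S_\ell/\tilde S_\ell$. It is thus enough that the naive estimate $\tilde S_\ell/f$ be at most $2f$ times the true $S_\ell$.

### B. ...but there may have to be many of them

The decorrelations of [1–4] use one band per multipole, whereas equation (5) uses up to about $n^2/2$. This order of growth cannot be avoided.

**Theorem 2.** *Let $1/2\le f<1$, and let $J$ consist of $n$ consecutive multipoles. There is a white uniform survey of sky fraction $f$, made of finitely many latitude bands, for which every ideal set has at least $\lfloor n^2/4\rfloor$ members. If $n\ge5$, no square factorization $\mathbf F=\mathbf W^t\mathbf W$ is then non-negative.*

*Proof.* Let $z$ be the sine of the latitude, and put $\psi(z)=f+(1-f)\operatorname{sign}z$. Markov's moment theorem [9] says that a function with $0\le\psi\le1$ on an interval has the same moments, up to any given degree, as the indicator of some finite union of intervals. Let $\chi(z)$ be such an indicator for the degree $2\max J$. (For $f=1/2$, simply take the hemisphere.)

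After integration over longitude, a product of harmonics of degrees $\ell$ and $\ell'$ is a polynomial in $z$ of degree at most $\ell+\ell'$. So for $\ell\neq\ell'$ in $J$,

$$
H_{\ell\ell'}=\|\Pi_\ell\chi\Pi_{\ell'}\|^2=(1-f)^2\,\|\Pi_\ell(\operatorname{sign}z)\Pi_{\ell'}\|^2,
$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm. This vanishes if $\ell$ and $\ell'$ have the same parity. It is positive if $\ell$ is even and $\ell'$ is odd, since Legendre's equation gives

$$
\int_0^1P_\ell P_{\ell'}\,dz=\frac{P_\ell(0)P'_{\ell'}(0)}{\ell'(\ell'+1)-\ell(\ell+1)}\ne0 .
$$

We now count as in [8]. Non-negative windows cannot cancel in $\mathbf W^t\mathbf W$, so each contains at most one even and one odd multipole. Each of the $\lfloor n^2/4\rfloor$ even–odd pairs therefore needs its own window. ∎

For example, take white noise on a hemisphere and $\ell=2,\dots,6$. Ideal band powers exist, but at least six are needed. Both $\mathbf F^{1/2}$ and the Cholesky factors must have negative entries.

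The large count is the price of exactness. Batson, Spielman and Srivastava [10] showed that for any $D>1$, a sum $\mathbf F$ of $n\times n$ matrices $\mathbf w\mathbf w^t$ has a non-negative reweighting $\tilde{\mathbf F}$ with at most $\lceil Dn\rceil$ terms such that

$$
\Big(\frac{\sqrt D-1}{\sqrt D+1}\Big)^2\mathbf F\preceq\tilde{\mathbf F}\preceq\mathbf F .
$$

Whenever Theorem 1 applies, Lemma 1 thus gives $O(n/\epsilon^2)$ uncorrelated bands with non-negative windows that keep a fraction $1-\epsilon$ of the information on every parameter.

## IV. LESS THAN HALF NEED NOT BE

Failure of diagonal dominance proves nothing by itself, since broader windows might succeed where equation (5) does not. In this section we rule out all windows at once.

### A. From multipoles to angles

From now on the survey is uniform, the tilt is bounded and $J=\{2,\dots,L\}$. We rescale the Fisher matrix and the windows by

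$$
G_{\ell\ell'}=\frac{H_{\ell\ell'}}{\sqrt{d_\ell d_{\ell'}}},\qquad w_{a\ell}=\sqrt{\frac2{d_\ell}}\,S_\ell W_{a\ell}.
$$

The condition of Lemma 1 becomes $\tilde{\mathbf G}\equiv\sum_a\mathbf w_a\mathbf w_a^t\preceq\mathbf G$. Define the *best efficiency*

$$
\rho_L=\sup\ \operatorname{tr}\tilde{\mathbf G}/\operatorname{tr}\mathbf G,
$$

where the supremum is over all uncorrelated band powers with non-negative windows. The ratio of traces is an average of the fractions $(\mathbf W^t\mathbf W)_{\ell\ell}/F_{\ell\ell}$ of information kept on each multipole. Its weights $G_{\ell\ell}$ tend to a constant, as shown in the Appendix. If ideal band powers exist, then $\rho_L=1$.

To a window $\mathbf w$ we associate its transform $\phi(\theta)=\sum_\ell w_\ell e^{i\ell\theta}$. Since $\tilde{\mathbf G}\preceq\mathbf G$,

$$
\tilde g_L(\theta)\equiv\frac1n\sum_a|\phi_a(\theta)|^2\ \le\ g_L(\theta)\equiv\frac1n\sum_{\ell,\ell'\in J}G_{\ell\ell'}e^{i(\ell-\ell')\theta}.
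$$

The means of these two functions over a period are $\operatorname{tr}\tilde{\mathbf G}/n$ and $\operatorname{tr}\mathbf G/n$.

Let $g(\theta)$ be the probability that two random points separated by $\theta$ both lie in $\Omega$. We regard it as a continuous, even, $2\pi$-periodic function, with $g(0)=f$ and mean $\bar g>0$. Lemma 2 of the Appendix shows that $g_L\to g$ uniformly. Hence

$$
0\le\tilde g_L(\theta)\le g(\theta)+o(1),\qquad \operatorname{tr}\mathbf G/n\to\bar g,\tag{6}
$$

uniformly in $\theta$ and in the choice of band powers.

This exposes the conflict. The transforms $\phi_a$ must be small at separations that the survey does not contain. If the windows are non-negative, the $\phi_a$ are positive definite functions, and this forces them to be small at other separations too.

### B. Circular caps

**Theorem 3.** *For a uniform survey of a cap of radius $R<90^\circ$, with bounded tilt, $\limsup_{L\to\infty}\rho_L<1$. In particular, no ideal band powers exist for large $L$.*

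The proof occupies this subsection and the next two. We first need three facts about $g$.

A random great circle passes at a distance $b$ from the center of the cap, with $\sin b$ uniform on $[0,1]$. It meets the cap in an arc of length $2\sigma$, where $\cos R=\cos b\cos\sigma$ if $b<R$, and $\sigma=0$ otherwise. For $0\le u\le R$ and $0\le\theta\le2R$, we thus have

$$
\Pr(\sigma>u)=\cos R\,\sqrt{\tan^2R-\tan^2u},\qquad g(\theta)=\frac1\pi\int_{\theta/2}^R\Pr(\sigma>u)\,du .
$$

The first fact is that $g=0$ on the arc $Z=[2R,\,2\pi-2R]$.

Second, $\tan^2u$ is a convex function of $u^2$, so $\Pr(\sigma>u)/\sqrt{R^2-u^2}$ increases with $u$. Therefore

$$
\frac{g(R)}f\ \ge\ \frac{\int_{1/2}^1\sqrt{1-u^2}\,du}{\int_0^1\sqrt{1-u^2}\,du}=\frac23-\frac{\sqrt3}{2\pi}>0.391 .\tag{7}
$$

Third, $f=\langle\sigma\rangle/\pi=(1-\cos R)/2$, while $\bar g=\langle\sigma^2\rangle/\pi^2$ and $\Pr(\sigma>0)=\sin R$. Cauchy–Schwarz gives

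$$
\bar g\ge\frac{f^2}{\sin R}=\beta f,\qquad\text{where}\quad\beta\equiv\frac12\sqrt{\frac{1-\gamma}{1+\gamma}},\quad\gamma\equiv\cos R .\tag{8}
$$

### C. Small caps fail at one angle...

We use a stable version of the classical inequality of Fejér and of Boas and Kac [13]. Let $\mathbf w$ be any real window, and let $\nu=\sum_\ell\max(-w_\ell,0)$ be the area of its negative lobes. For $m\ge3$ and $\lambda_m=2\cos[\pi/(m+1)]$, we claim that

$$
\lambda_m|\phi(\theta)|\le|\phi(0)|+2\sum_{k=2}^{m-1}|\phi(k\theta)|+m\nu .\tag{9}
$$

To see this, take the unit vector with components $v_j\propto\sin[\pi j/(m+1)]$ for $1\le j\le m$. Its autocorrelations $\alpha_k=\sum_jv_jv_{j+k}$ satisfy $2\alpha_1=\lambda_m$ and $|\alpha_k|\le1$. Choose a phase $\omega$ with $\omega\phi(\theta)=-|\phi(\theta)|$. The numbers $U_\ell=|\sum_jv_j\omega^je^{ij\ell\theta}|^2$ lie in $[0,m]$, so

$$
-m\nu\le\sum_\ell w_\ell U_\ell=\phi(0)+2\operatorname{Re}\sum_{k=1}^{m-1}\alpha_k\omega^k\phi(k\theta).
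$$

This proves (9).

Now combine the bands using Minkowski's inequality, and apply (6). With $\nu_L^2=n^{-1}\sum_a\nu_a^2$, we obtain for every mask

$$
\lambda_m\sqrt{\tilde g_L(\theta)}\le\sqrt f+2\sum_{k=2}^{m-1}\sqrt{g(k\theta)}+m\nu_L+o(1).\tag{10}
$$

Suppose that $R<72^\circ$ and that the windows are non-negative. Take $m=4$. Since $3R<2\pi-2R$, both $2\theta$ and $3\theta$ lie in $Z$ for $\theta$ in a short interval $[R,R+\eta]$. On this interval, (10) gives

$$
\tilde g_L\le\lambda_4^{-2}f+o(1)\le0.382f+o(1).
$$

By (7) and continuity, $g\ge0.39f$ there if $\eta$ is small. The non-negative function $g_L-\tilde g_L$ therefore has a mean that is bounded away from zero. This proves Theorem 3 for $R<72^\circ$.

### D. ...and large ones on average

Now let $72^\circ\le R<90^\circ$. Then $0<\gamma<0.31$, and $Z$ has half-width $\varepsilon=\pi-2R\le\pi/5$. For a non-negative window, put

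$$
\xi^2=|\phi(2R)|^2+\frac1{2\varepsilon}\int_Z|\phi|^2\,d\theta .
$$

We will find $\beta'<\beta$ and $\delta>0$, depending only on $R$, such that

$$
\sum_\ell w_\ell^2\le\beta'\phi(0)^2+\xi^2/\delta^2 .\tag{11}
$$

Summing (11) over the bands and using (6) gives $\operatorname{tr}\tilde{\mathbf G}/n\le\beta'f+o(1)$. Together with (8), this yields $\limsup\rho_L\le\beta'/\beta<1$, as required.

To prove (11), normalize the window so that $\phi(0)=1$. Let its two largest entries have sum $s$ and difference $t\ge0$, and lie $k\ge1$ multipoles apart. The other entries have total weight $\mu=1-s$, and none exceeds $(s-t)/2$. Hence

$$
\sum_\ell w_\ell^2\le\Psi(s,t)\equiv\frac{s^2+t^2}2+\mu\min\Big(\mu,\frac{s-t}2\Big).
$$

The two largest entries contribute to $\phi(\theta)$ a term whose squared modulus is

$$
t^2+(s^2-t^2)(1+\cos k\theta)/2 .
$$

The modulus of this term is at most $\mu+|\phi(\theta)|$. We use this in one of two ways.

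- If $k=1$, we evaluate at $\theta=2R$, where $\cos\theta=-\cos\varepsilon$.
- If $k\ge2$, we take the root mean square over $Z$. The mean of $\cos k\theta$ has modulus $|\sin k\varepsilon|/(k\varepsilon)$. This is at most $\sin(2\varepsilon)/(2\varepsilon)$ when $k\varepsilon\le\pi$, and at most $1/\pi$ otherwise. In both cases it is at most $\cos\varepsilon$.

Since $(1-\cos\varepsilon)/2=\gamma^2$, either way we find

$$
\sqrt{\gamma^2s^2+(1-\gamma^2)t^2}\le\mu+\xi .\tag{12}
$$

We next show that $\Psi<\beta$ on the compact set where $0\le t\le s\le1$ and (12) holds with $\xi=0$. On this set, $t\le\mu$ and $\mu\ge\gamma/(1+\gamma)$. Note also that $\beta>0.3628$, because $\gamma<0.31$.

If $\mu\ge2/7$, then

$$
\Psi\le\frac{s^2+t^2+\mu(s-t)}2=\frac s2-\frac{t(\mu-t)}2\le\frac5{14}<\beta .
$$

If $\mu\le2/7$, we use (12) to eliminate $t$:

$$
\Psi\le\frac{s^2}2+\frac{\mu^2-\gamma^2s^2}{2(1-\gamma^2)}+\mu^2 .
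$$

With $s=1-\mu$, the right side is convex in $\mu$, so it suffices to check the two endpoints.

- At $\mu=\gamma/(1+\gamma)$, it equals $(1+2\gamma^2)/[2(1+\gamma)^2]$. This is less than $\beta$ exactly when $4\gamma+2\gamma^2+5\gamma^3<2$, which holds for $\gamma<0.31$.
- At $\mu=2/7$, it is at most $(37-21\gamma^2)/98$. For $\gamma\le0.27$ this is below $0.378$, while $\beta>0.379$. For $\gamma\ge0.27$ it is below $0.362<\beta$.

By compactness, there are $\beta'<\beta$ and $\delta>0$ such that $\Psi\le\beta'$ whenever (12) holds with $\xi\le\delta$. If instead $\xi>\delta$, then (11) follows from $\sum w_\ell^2\le1$. This proves (11), and with it Theorem 3. ∎

### E. A worked example

For a cap with $R\le40^\circ$, take $m=8$ and $\theta=R$ in (10). All the terms $g(k\theta)$ vanish, and $\lambda_8=1.879\ldots$. For large $L$, uncorrelated band powers then face a choice.

1. *Keep the windows non-negative.* Then (7) and (10) give $\tilde g_L(R)/g_L(R)<0.73$. This ratio compares the summed information on the amplitudes of the two ripples $\delta C_\ell\propto S_\ell d_\ell^{-1/2}\cos\ell R$ and $S_\ell d_\ell^{-1/2}\sin\ell R$. At least one of them loses more than 27% of its information.
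2. *Keep all the information.* Then $\tilde g_L=g_L$, and (10) gives $\nu_L>0.02\sqrt{g_L(0)}$. The r.m.s. area of the negative lobes exceeds 2% of the r.m.s. net area of the rescaled windows.

Inequality (10) is not limited to caps. For a flat square of unit side, $g(\theta)/f=1-4\theta/\pi+\theta^2/\pi$ when $\theta\le1$. At half the diagonal this equals $0.2588\ldots$, whereas $\lambda_m^{-2}\to1/4$. Sufficiently small square patches therefore admit no ideal band powers at large $L$ either.

## V. HOW MUCH CAN BE LOST?

**Theorem 4.** *Every uniform survey with bounded tilt has $\liminf_{L\to\infty}\rho_L\ge f$. However, for every $\epsilon>0$ there is a mask, made of finitely many equal discs centered on the equator, such that $\limsup_{L\to\infty}\rho_L<\epsilon$ for all spectra of bounded tilt.*

### A. What can always be kept

Let $\mathbf D=\operatorname{diag}(f_\ell)$. A symmetric matrix with non-negative entries is dominated by the diagonal matrix of its row sums, so (4) implies $\mathbf G\preceq\mathbf D$.

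Take the rows of $\mathbf D^{-1/2}\mathbf G$ as the rescaled windows. Up to normalization, these are the original windows of [1]. They are non-negative and satisfy $\tilde{\mathbf G}=\mathbf G\mathbf D^{-1}\mathbf G\preceq\mathbf G$, so Lemma 1 applies. By (4),

$$
\tilde G_{\ell\ell}\ge G_{\ell\ell}^2/f_\ell\ge f_\ell G_{\ell\ell}.
$$

Since $f_\ell\to f$, the first claim follows.

### B. An inequality for sparse separations

Fix $K\ge2$, and let

$$
B=\{1,4,\dots,4^{K-1}\},\qquad M=4^K,\qquad\Lambda=B-B+M\mathbb Z .
$$

A sum of at most three elements of $B$ is less than $M$, and its base-4 digits determine its terms. This has two consequences.

First, the $K(K-1)$ differences $p-q$ with $p\ne q$ in $B$ are distinct and non-zero modulo $M$.

Second, call $(p,q,r,s)\in B^4$ *disjoint* if $\{p,r\}\cap\{q,s\}=\emptyset$. Then $p-q+r-s\notin\Lambda$. Otherwise $\{p,r\}$ and $\{q,s\}$ would both be contained in one three-element multiset, and would share an element.

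For any non-negative window and any angle $h$, put

$$
X=\sum_{p\ne q}|\phi((p-q)h)|^2,\qquad Y=\sum_{\rm disjoint}|\phi((p-q+r-s)h)|^2 .
$$

We claim that

$$
X\le7\phi(0)^2+Y .\tag{13}
$$

The proof is a moment argument of the kind used for lacunary series [14]. Normalize $\phi(0)=1$, and draw $\ell$ at random with probabilities $w_\ell$. Let $\Phi_{pq}=\phi((p-q)h)$ for $p\ne q$, and $\Phi_{pp}=0$. The real random variable

$$
V=\sum_{p,q}\overline{\Phi_{pq}}\,e^{i(p-q)h\ell}
$$

has mean $X$ and second moment

$$
\langle V^2\rangle=\sum_{p\ne q,\ r\ne s}\overline{\Phi_{pq}\Phi_{rs}}\ \phi((p-q+r-s)h).
$$

The terms with both $q=r$ and $p=s$ sum to $X$. The terms with only $q=r$ contribute at most $\|\Phi^2\|\,\|\Phi\|\le X^{3/2}$, and the same holds for those with only $p=s$. The remaining quadruples are disjoint, and contribute at most $X\sqrt Y$ by Cauchy–Schwarz. Since $X^2\le\langle V^2\rangle$,

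$$
X\le1+2\sqrt X+\sqrt Y\le1+\Big(\frac X2+2\Big)+\frac{1+Y}2,
$$

which is (13).

### C. A necklace that loses almost everything

Take a large integer $N$ and put $h=2\pi/(MN)$. Let $\Omega$ consist of the $KN$ discs of radius $h/8$ centered on the equator at the longitudes $(B+M\mathbb Z)h$. Then $g(\theta)=0$ unless $\theta$ is within $h/4$ of $h\Lambda$.

Let $\tau$ be the function of period $Mh$ that equals $\max(1-2|\theta|/h,\,0)$ for $|\theta|\le Mh/2$. Its Fourier coefficients $\tau_k$ are non-negative. For a function $\psi$ and an integer $u$, define

$$
I_u[\psi]=\frac1{2\pi}\int_0^{2\pi}\psi(\theta+uh)\,\tau(\theta)^2\,d\theta .
$$

By Parseval's identity,

$$
I_u\big[|\phi|^2\big]=\sum_k\Big|\sum_\ell w_\ell\tau_{k-\ell}\,e^{i\ell uh}\Big|^2 .
$$

For each $k$, the sequence $w_\ell\tau_{k-\ell}$ is again a non-negative window. We apply (13) to it, and sum over $k$ and over the bands. Since $I_u[g]=0$ for $u\notin\Lambda$, inequality (6) shows that the disjoint terms tend to zero. Hence

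$$
I_0[\tilde g_L]+\sum_{p\ne q}I_{p-q}[\tilde g_L]\le8I_0[g]+o(1).
$$

Within $h/4$ of $h\Lambda$, the left side integrates $\tilde g_L$ against a weight of at least $1/4$. Elsewhere $\tilde g_L=o(1)$. Therefore

$$
\limsup_{L\to\infty}\rho_L\le32\,I_0[g]/\bar g .\tag{14}
$$

It remains to bound this purely geometric ratio as $N\to\infty$ with $K$ fixed. By the definition of $g$,

$$
\bar g=\frac1{8\pi^3}\int_\Omega\int_\Omega\frac{d\hat{\mathbf r}\,d\hat{\mathbf r}'}{\sin\theta},
$$

where $\theta$ is the angle between $\hat{\mathbf r}$ and $\hat{\mathbf r}'$. The quantity $I_0[g]$ is the same integral with an extra factor $\tau(\theta)^2\le1$.

Consider an ordered pair of discs, each of area $A$, whose longitudes differ by $jh$, with $j$ taken modulo $MN$.

- If $j\ne0,MN/2$, then $|\sin jh|\ge h/2$, and $\sin\theta$ differs from $|\sin jh|$ by at most $h/4$. The pair contributes between $2/3$ and $2$ times $A^2/|\sin jh|$ to the double integral.
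- If the discs coincide or are antipodal, the pair contributes $O(A^2/h)=O(A^2N)$.

There are $KN$ pairs for each $j$ divisible by $M$, and only these contribute to $I_0[g]$. There are $N$ pairs for each $j$ in the other $K(K-1)$ residue classes of $\Lambda$. Over any one residue class, omitting $0$ and $MN/2$,

$$
\sum_j\frac1{|\sin jh|}=\Big(\frac2\pi+o(1)\Big)N\ln N .
$$

The logarithm makes the coincident and antipodal pairs negligible, so

$$
\frac{I_0[g]}{\bar g}\le\frac{2K}{(2/3)K^2}+o(1)=\frac3K+o(1).
$$

For $N$ large enough, (14) gives $\limsup\rho_L\le100/K$. Choosing $K>100/\epsilon$ completes the proof of Theorem 4. ∎

## VI. CONCLUSIONS

Whether band powers can be lossless, uncorrelated and free of negative windows depends on the survey geometry. For uniform surveys with bounded tilt, we have found the following.

- More than half of the sky guarantees ideal band powers at high multipoles, and half suffices at all multipoles for a white spectrum. Caps show that no smaller fraction gives such a guarantee.
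- The usual square factorizations can fail even when ideal band powers exist. Using more bands than multipoles is then necessary.
- Below the threshold, the obstruction can apply to every estimator, and at large $L$ it can remove almost all the information per multipole.

These results have some limits. As in [1], covariances and information are evaluated at a fiducial model. Theorems 3 and 4 are asymptotic, and we have not estimated how large $L$ must be. They concern individual multipoles and spectral ripples, and do not imply a comparable loss for parameters that change the spectrum smoothly. The necklace is far too fine to be a practical survey. Finally, we have not classified the masks with $f<1/2$, and the rate at which the worst efficiency tends to zero with $f$ remains open.

## APPENDIX: THE FISHER MATRIX AT HIGH MULTIPOLES

It is a familiar approximation that the rescaled Fisher matrix becomes a Toeplitz matrix determined by the pair distribution of the mask [2,11,12]. Here we prove the form of this statement that was used above.

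**Lemma 2.** *For a uniform survey with bounded tilt, $f_\ell\to f$ as $\ell\to\infty$, and $g_L\to g$ uniformly as $L\to\infty$. The rates depend only on $\Omega$ and $\kappa$.*

### 1. The tilt drops out

The operator $Q=S^{1/2}\chi\mathbf C^{-1}\chi S^{1/2}$ is the orthogonal projection onto $S^{1/2}L^2(\Omega)$. Its kernel is $S^{-1/2}L^2(\Omega^c)$, and

$$
H_{\ell\ell'}=\|\Pi_{\ell'}Q\Pi_\ell\|^2,\qquad d_\ell f_\ell=\|Q\Pi_\ell\|^2 .
$$

For an operator $E$, write $|E|_\ell=\|E\Pi_\ell\|/\sqrt{d_\ell}$. If $E$ is multiplication by a function, the addition theorem shows that $|E|_\ell$ is the r.m.s. value of that function. We claim that

$$
|Q-\chi|_\ell\to0 .\tag{15}
$$

Let $\eta>0$. Since the boundary of $\Omega$ has zero area, there is a smooth function $u$ supported in $\Omega$ whose r.m.s. distance from $\chi$ is less than $\eta$. Because $(1-Q)S^{1/2}u=0$,

$$
|(1-Q)\chi|_\ell\le\eta+\big|\big(1-\sqrt{S/S_\ell}\,\big)u\big|_\ell .
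$$

The square of the last term is

$$
\sum_{k\ge-\ell}\Big(1-\sqrt{S_{\ell+k}/S_\ell}\Big)^2\,|\Pi_{\ell+k}u|_\ell^2 .
$$

Only harmonics of $u$ of degree at least $|k|$ couple $\ell$ to $\ell+k$. The second factor is therefore at most the mean square of that part of $u$, which falls faster than any power of $|k|$, uniformly in $\ell$. By (2), the first factor is at most $[e(1+|k|)]^\kappa$, and it tends to zero for each fixed $k$. By dominated convergence, the sum tends to zero.

Since $\eta$ was arbitrary, $|(1-Q)\chi|_\ell\to0$. The same argument with $S^{-1/2}$ and $\Omega^c$ gives $|Q(1-\chi)|_\ell\to0$. As $Q-\chi=Q(1-\chi)-(1-Q)\chi$, this proves (15). In particular, $f_\ell=|Q|_\ell^2\to f$.

### 2. The entries converge

By (15), for fixed $k$, the entry $G_{\ell,\ell+k}$ has the same limit as its value for a white spectrum. By the addition theorem, that value is

$$
\frac{\sqrt{d_\ell d_{\ell+k}}}2\int_0^\pi P_\ell(\cos\theta)P_{\ell+k}(\cos\theta)\,g(\theta)\sin\theta\,d\theta .
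$$

Laplace's formula and Bernstein's inequality [15] give

$$
\sqrt{(\ell+\tfrac12)\sin\theta}\;P_\ell(\cos\theta)=\sqrt{2/\pi}\,\cos\big[(\ell+\tfrac12)\theta-\tfrac\pi4\big]+o(1)
$$

for $0<\theta<\pi$, with a uniformly bounded error. Dominated convergence and the Riemann–Lebesgue lemma now show that

$$
G_{\ell,\ell+k}\to\hat g_k\equiv\frac1\pi\int_0^\pi g(\theta)\cos k\theta\,d\theta .
$$

### 3. No weight escapes

The Fourier coefficients of $g_L$ are non-negative, and the $k$th one tends to $\hat g_k$. Thus $\hat g_k\ge0$. Since $g$ is continuous, Fejér's theorem then gives $\sum_k\hat g_k=g(0)=f$.

On the other hand, by (4), the coefficients of $g_L$ sum to

$$
g_L(0)\le\sum_{\ell,\ell'\in J}\frac{H_{\ell\ell'}}{2n}\Big(\frac1{d_\ell}+\frac1{d_{\ell'}}\Big)\le\frac1n\sum_{\ell\in J}f_\ell\to f .
$$

By the lemmas of Fatou and Scheffé, the coefficients converge in $\ell^1$. Hence $g_L\to g$ uniformly. All the estimates used the spectrum only through $\kappa$, which proves Lemma 2. ∎
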